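# The Exact Price of No-Harm Auxiliary Variable Adjustment with Linear Working Models and Gaussian Moderators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression adjustment can be arranged so that it never increases the asymptotic variance of a marginal treatment effect estimate. Shi, Wu and Dempsey carried this guarantee to time-specific effects in micro-randomized trials and proposed the A2-WCLS estimator for moderated effects. We ask how far the guarantee extends to continuous moderators, among estimators that, like A2-WCLS, subtract one fitted function from the outcome. Call an adjustment harmless if it increases the variance of the fitted effect at no moderator value.

We consider trials with independent, identically distributed decision points, a constant randomization probability, and independent Gaussian moderators and auxiliary variables. There are $k$ moderators, and adjustment can remove at most a fraction $r$ of the variance at their mean. For every linear working model with $o(k^{2n})$ terms that do not involve outcomes, there is such a trial in which every harmless member has variance at the mean at least $1/(1-r\lambda_n)-o(1)$ times that of A2-WCLS, where $\lambda_n=\frac23\cdot\frac45\cdots\frac{2n}{2n+1}$. Interactions of degree $2n-1$ attain the factor $1/(1-r\lambda_n)$ exactly, for every $k$. Consequently, a factor $1+\varepsilon$ takes $k^{(\pi/2+o(1))r^2/\varepsilon^2}$ terms, as $k\to\infty$ and then $\varepsilon\to0$. In the same trials, a nonlinear adjustment with $O(k^2)$ extra parameters is harmless and loses nothing.

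*Keywords:* Causal Excursion Effect; Covariate Adjustment; Effect Moderation; Hermite Polynomials; Minimax Lower Bound.

## 1 Introduction

A micro-randomized trial (MRT) randomizes each participant at many decision points. Its analysis usually reports how the effect of treatment varies with a few moderators, through a linear model fitted by weighted and centered least squares (WCLS; Boruvka et al., 2018). Other recorded variables often predict the outcome, and adjusting for them can improve precision.

For an average treatment effect, such adjustment carries no first-order risk. Lin (2013) showed that least squares with treatment-by-covariate interactions is asymptotically at least as precise as the difference in means, whatever the true outcome regression. Shi, Wu and Dempsey (2023), hereafter SWD, obtain this guarantee for time-specific marginal effects and state an extension to categorical moderators. For general moderators they propose auxiliary-variable adjusted WCLS (A2-WCLS), and they measure efficiency by the variance of the fitted effect at each moderator value.

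This leaves a question: "Can a small working model keep the gain of A2-WCLS while doing no harm at any value of a continuous moderator?" Lin's theorem suggests adding moderator-by-auxiliary interactions. We show that this fails, even at a single decision point and with the coefficients chosen by an oracle. The fitted effects at different moderator values weight the residuals differently, and one adjustment has to serve all the weightings at once.

**Main Contributions.** The *price* of a working model compares its best harmless member with A2-WCLS at the mean moderator value. Our first two results concern the Gaussian trials of Assumption 3.2.

1. We prove a lower bound on the worst-case price of every linear working model built from time, covariates and past treatments. The bound depends on the model only through its dimension.
2. We prove a matching upper bound for polynomial interactions of odd degree. The worst-case price is exactly $1/(1-r\lambda_n)$ at degree $2n-1$. As $r\to1$, this tends to $3$, $15/7$ and $35/19$ for degrees one, three and five.
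3. We show that the obstruction comes from linearity. Under a condition on delayed effects, any finite list of adjustments can be matched at all moderator values by averaging them with weights that are ratios of quadratic forms. The match is exact for continuously distributed moderators, and approximate weights can be learned from a pilot sample.

We also show that the categorical extension in SWD needs a separate slope in each category.

Section 2 gives notation and reviews earlier work. Section 3 defines the class of estimators and the price. Section 4 states the results, Section 5 describes their size and scope, and Section 6 lists open questions. Proofs are in the appendices.

## 2 Preliminaries

We observe $N$ independent and identically distributed participants at times $t=1,\dots,T$. The history $H_t$ contains everything recorded before the treatment $A_t\in\{0,1\}$, including moderators $S_t$ and auxiliary variables $Z_t\in\mathbb R^d$. The proximal outcome is $Y_{t+1}$. The probability $p_t=\mathbb P(A_t=1\mid H_t)$ is known and bounded away from $0$ and $1$. We write $\mathbb P_N$ for the sample average. All asymptotic variances refer to $N\to\infty$ with everything else fixed.

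### 2.1 Causal Excursion Effects and Existing Estimators

Let $f_t=f_t(S_t)\in\mathbb R^q$ be the features of the effect model, and let $\tilde p_t\in(0,1)$ be a chosen function of $S_t$. The WCLS weight $W_t$ is $\tilde p_t/p_t$ if $A_t=1$ and $(1-\tilde p_t)/(1-p_t)$ otherwise. Put
$$
\omega_t=\tilde p_t(1-\tilde p_t),\qquad D_t=W_t(A_t-\tilde p_t)=\frac{\omega_t(A_t-p_t)}{p_t(1-p_t)},
$$
so that $\mathbb E[D_t\mid H_t]=0$. With $\tau_t=\mathbb E[Y_{t+1}\mid H_t,A_t=1]-\mathbb E[Y_{t+1}\mid H_t,A_t=0]$, the target is
$$
\beta=Q^{-1}\,\mathbb E\sum_t\omega_tf_t\tau_t,\qquad Q=\mathbb E\sum_t\omega_tf_tf_t^\top,
$$
where $Q$ is assumed finite and invertible. Under the usual identification assumptions, $f_t(s)^\top\beta$ is the causal excursion effect when the linear effect model is correct, and its weighted projection otherwise.

Given controls $g_t=g_t(H_t)$, A2-WCLS estimates $\beta$ by the component $\beta_0$ of the minimizer of
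$$
\mathbb P_N\sum_tW_t\Big(Y_{t+1}-g_t^\top\alpha-(A_t-\tilde p_t)\big\{f_t^\top\beta_0+(Z_t-\hat\Theta^\top f_t)^\top\beta_1\big\}\Big)^2.
$$
The centering matrix $\hat\Theta$ solves the orthogonality condition
$$
\mathbb P_N\sum_t\omega_tf_t(Z_t-\hat\Theta^\top f_t)^\top=0. \tag{1}
$$
WCLS omits $\beta_1$. The *unadjusted* estimator is WCLS with $g_t=f_t$.

### 2.2 Literature Review: No-Harm Adjustment

Freedman (2008) showed that least squares adjustment can reduce precision, and Lin (2013) removed the problem for average effects. Reluga, Ye and Zhao (2024) order linear adjustments by variance. Rubin and van der Laan (2008) fit the working model by minimizing the variance of the estimator, and Cohen and Fogarty (2024) calibrate nonlinear models to avoid harm.

For MRTs, Shi and Dempsey (2025) and Cheng, Bell and Qian (2026) obtain efficiency gains from flexible outcome regressions. Ding, Feller and Miratrix (2019) study unadjusted, least squares and model-assisted estimators of moderation coefficients. We know of no earlier lower bound on the size of a working model that is harmless at all moderator values.

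A no-harm guarantee for a vector parameter is available if each coordinate of the estimating equation receives its own augmentation (Zhang, Tsiatis and Davidian, 2008). Such an estimator does not in general correspond to one adjusted outcome, and our lower bound does not apply to it.

Our proofs borrow three ideas.

- Nearly orthogonal functions cannot all be close to a small linear space (Kamath, Montasser and Srebro, 2020; Hsu, 2025).
- The commutator calculation in Appendix B is modeled on the IMS localization formula (Simon, 1983).
- The weights in Section 4.3 are a matrix version of the aggregation of specialist predictors (Freund et al., 1997). That technique has been used for multi-group learning (Tosh and Hsu, 2022) and for adaptive experimental design (Noarov et al., 2025).

## 3 Estimators and Efficiency Criterion

This section places A2-WCLS in a larger class and defines the price. Table 1 summarizes the results.

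**Table 1.** Worst-case price under Assumption 3.2, for fixed $n$, $r$ and $d$.

| Working model | Parameters | Worst-case price | Result |
|---|---|---|---|
| Any outcome-free linear model | $o(k^{2n})$ | at least $1/(1-r\lambda_n)-o(1)$ | Theorem 4.1(1) |
| Interactions of degree $2n-1$ | $O(k^{2n-1})$ | exactly $1/(1-r\lambda_n)$ | Theorem 4.1(2) |
| Ratio of quadratic forms | $O(k^2)$ | at most $1$ | Theorem 4.6(1) |

### 3.1 Linear Working Models

An *adjustment* is a sequence $m=(m_t(H_t))_{t\le T}$ with $\mathbb E|f_t|^2m_t^2<\infty$. It defines the estimator $\hat\beta(m)$ that solves
$$
\mathbb P_N\sum_tD_tf_t\big\{Y_{t+1}-m_t-(A_t-\tilde p_t)f_t^\top\hat\beta\big\}=0. \tag{2}
$$
Let $R_t=Y_{t+1}-(A_t-\tilde p_t)f_t^\top\beta$, and assume throughout that $\mathbb E|f_t|^2R_t^2<\infty$. Define
$$
\psi(m)=\sum_tD_tf_t(R_t-m_t),\qquad \Sigma(m)=\mathbb E\,\psi(m)\psi(m)^\top .
$$
A *linear working model* $\mathcal M$ is a finite-dimensional vector space of adjustments. It is *outcome-free* if its members are functions of time, current and past covariates, and past treatments only.

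**Lemma 3.1.**

1. *If $\hat m\in\mathcal M$ has coefficients that converge in probability to those of a fixed $m\in\mathcal M$, then $\sqrt N\{\hat\beta(\hat m)-\beta\}\to\mathcal N(0,Q^{-1}\Sigma(m)Q^{-1})$ in distribution.*
2. *The A2-WCLS estimator equals $\hat\beta(\hat m)$ with*
$$
\hat m_t=g_t^\top\hat\alpha+(1-\tilde p_t-p_t)(Z_t-\hat\Theta^\top f_t)^\top\hat\beta_1 .
$$

Thus every choice of controls and auxiliary variables for A2-WCLS gives a linear working model. The class also allows any other convergent method of fitting the coefficients.

### 3.2 The Price of Doing No Harm

Take $f_t(s)=f(s)=(1,s^\top)^\top$ with $s\in\mathbb R^k$. The asymptotic variance of the fitted effect at $s$ is
$$
V_s(m)=f(s)^\top Q^{-1}\Sigma(m)Q^{-1}f(s).
$$
Let $m^{\rm U}$ be the limiting adjustment of the unadjusted estimator. Let $m^{\rm A2}$ be that of A2-WCLS with controls $(f(S_t),Z_t)$ and auxiliary variables $Z_t$.

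Call $m$ *$\delta$-harmless* if $V_s(m)\le(1+\delta)V_s(m^{\rm U})$ for every $s\in\mathbb R^k$, and *harmless* if this holds with $\delta=0$. Multiples of the vectors $f(s)$ are dense in $\mathbb R^{k+1}$. Harmlessness is therefore equivalent to $\Sigma(m)\preceq\Sigma(m^{\rm U})$ in the positive semidefinite order.

For a trial $P$ whose moderators have mean $\bar s$, define the *price*
$$
\rho_\delta(\mathcal M,P)=\inf\left\{\frac{V_{\bar s}(m)}{V_{\bar s}(m^{\rm A2})}:\ m\in\mathcal M\text{ is }\delta\text{-harmless}\right\},
$$
with $\inf\emptyset=\infty$, and write $\rho=\rho_0$. The infimum uses knowledge of $P$, so a lower bound applies to every fitting method covered by Lemma 3.1. In the trials below, the fitted effect at $\bar s$ is the fully marginal effect.

**Assumption 3.2 (Gaussian trials).** Fix $T,k,d\ge1$ and $p,r\in(0,1)$.

- The vectors $(S_t,Z_t,A_t,Y_{t+1})$, which make up the data, are independent and identically distributed over $t$.
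- $(S_t,Z_t)\sim\mathcal N(0,I_{k+d})$ and $p_t=\tilde p_t=p$.
- $V_0(m)\ge(1-r)V_0(m^{\rm U})>0$ for every adjustment $m$.

Let $\mathcal G$ be this class of trials. Here $\bar s=0$. The last condition limits how much variance adjustment can remove, and no form is assumed for the outcome regression.

**Example 3.3 (One moderator).** Take $k=d=1$ and
$$
Y_{t+1}=\frac{3-S_t^2}{\sqrt6}\,Z_t+\sigma\epsilon_t,\qquad \sigma^2=\frac{1-r}{r},
$$
with independent standard normal errors. Formula (4) in Appendix C gives
$$
\frac{V_s(m^{\rm A2})}{V_s(m^{\rm U})}=1+\frac{2r}{3}\cdot\frac{s^2-1}{s^2+1}.
$$
A2-WCLS removes a fraction $2r/3$ of the variance at the mean. It increases the variance at every value more than one standard deviation away.

Adding the interaction $S_tZ_t$ does not help. Every linear function $b$ satisfies $\mathbb E[S_t^2(3-S_t^2)b(S_t)]=0$. Subtracting a nonzero $b(S_t)Z_t$ therefore increases the variance of the moderation coefficient, and a harmless analysis in this model must give up the whole gain.

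## 4 Theoretical Results

### 4.1 Continuous Moderators

Define
$$
\lambda_0=1,\qquad \lambda_n=\prod_{i=1}^n\frac{2i}{2i+1}.
$$
Let $\mathcal P_n$ be the model of all adjustments $f(S_t)^\top\alpha+b(S_t)^\top Z_t$ in which the entries of $b$ are polynomials of degree at most $2n-1$. Its dimension is $k+1+d\binom{k+2n-1}{2n-1}$.

**Theorem 4.1.** *Let $n\ge1$, and let $\mathcal G$ be as in Assumption 3.2.*

1. *There is a constant $C$, depending only on $n$ and $r$, such that every outcome-free linear working model $\mathcal M$ of dimension at most $K$ satisfies, for $0\le\delta\le1$,*
$$
\sup_{P\in\mathcal G}\rho_\delta(\mathcal M,P)\ \ge\ \frac1{1-r\lambda_n}-C\left\{\Big(\frac K{k^{2n}}\Big)^{1/4}+\delta\right\}^{1/3}.
$$
2. *For every $k\ge1$,*
$$
\sup_{P\in\mathcal G}\rho(\mathcal P_n,P)=\frac1{1-r\lambda_n}.
$$

The trials used for the lower bound have a correctly specified effect model and homoskedastic normal errors. When $K/k^{2n}$ and $\delta$ are small, every $\delta$-harmless member of $\mathcal M$ gains almost nothing at the mean in one of these trials. A2-WCLS removes a fraction $r\lambda_n$ of the variance there.

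**Corollary 4.2.** *Fix $T,d,p,r$, and let $\mathcal M$ range over outcome-free linear working models.*

1. *If $n$ is fixed and $\dim\mathcal P_n\le K=o(k^{2n})$, then*
$$
\lim_{k\to\infty}\ \inf_{\dim\mathcal M\le K}\ \sup_{P\in\mathcal G}\rho(\mathcal M,P)=\frac1{1-r\lambda_n}.
$$
2. *Let $K_\varepsilon(k)$ be the smallest dimension of a model with worst-case price at most $1+\varepsilon$. Let $n\ge1$ be the smallest integer with $1/(1-r\lambda_n)\le1+\varepsilon$. If $n\ge2$, then*
$$
c\,k^{2n-2}\le K_\varepsilon(k)\le C\,k^{2n-1},
$$
*with positive constants that do not depend on $k$. As $\varepsilon\to0$, $2n\sim\pi r^2/(2\varepsilon^2)$.*

The upper bound requires one polynomial that satisfies a continuum of variance constraints. The least squares polynomial can violate them, as Example 3.3 shows. The next lemma obtains a suitable polynomial by tapering the Hermite expansion and then shrinking it.

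**Lemma 4.3.** *Let $S\sim\mathcal N(0,I_k)$ and $n\ge1$. Let $\theta$ be a real function with $\mathbb E(1+|S|^2)\theta(S)^2<\infty$. There is a polynomial $b$ of degree at most $2n-1$ such that*
$$
\mathbb E\,w^2(\theta-b)^2\le\mathbb E\,w^2\theta^2\quad\text{for every affine function }w,
$$
*and*
$$
\mathbb E(\theta-b)^2\le\frac{\operatorname{Var}\theta}{1-\lambda_n}.
$$

### 4.2 Categorical Moderators

When the moderator takes finitely many values with unrestricted probabilities, anything short of separate slopes can forfeit the entire gain.

**Proposition 4.4.** *Modify Assumption 3.2 by taking $T=k=d=1$ and letting $S$, still independent of $Z$, have any law whose support is a given finite set $\mathcal S\subset\mathbb R$ with at least two points. Let $\mathcal M=\{h(S)+b(S)Z:h\in\mathcal H,\ b\in\mathcal B\}$, where $\mathcal H$ and $\mathcal B$ are linear spaces of functions on $\mathcal S$ and $\mathcal H$ contains the affine functions. If $\mathcal B$ contains every function on $\mathcal S$, the price is always at most $1$. Otherwise its supremum is $1/(1-r)$.*

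Appendix C of SWD states the no-harm guarantee for categorical moderators with slopes shared across categories. That statement needs separate slopes. For example, let $S$ be a fair coin on $\{0,1\}$, let $p=1/2$, and let $Y=SZ+\epsilon$ with $Z$ and $\epsilon$ independent standard normal variables. The shared slope converges to $1/2$, which increases the variance of the effect in category $0$ by 25%.

### 4.3 A Nonlinear Adjustment with No Loss

We return to the general setting of Section 2, which allows history-dependent randomization.

**Assumption 4.5 (No delayed effect on unmodeled moderation).** For all $t<t'$,
$$
\mathbb E\big[D_t\,\omega_{t'}f_{t'}(\tau_{t'}-f_{t'}^\top\beta)\mid H_t\big]=0.
$$

The assumption is vacuous for an analysis of a single decision point. It also holds under Assumption 3.2, and whenever $\tau_t=f_t^\top\beta$ for all $t$.

Fix adjustments $m^1,\dots,m^J$. Let $\mathcal L$ be the set of tuples $\Lambda=(\Lambda_1,\dots,\Lambda_J)$ of positive semidefinite $q\times q$ matrices whose traces sum to one. We use the inner product $\langle\Lambda,\Lambda'\rangle=\sum_j\operatorname{tr}(\Lambda_j\Lambda'_j)$ and its norm. Define
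$$
m_t^\Lambda=\frac{\sum_j(f_t^\top\Lambda_jf_t)\,m_t^j}{\sum_jf_t^\top\Lambda_jf_t}, \tag{3}
$$
taking the plain average of the $m_t^j$ if the denominator vanishes.

To learn $\Lambda$, fix a preliminary value $\tilde\beta$, and let $\tilde R_t$ be $R_t$ with $\tilde\beta$ in place of $\beta$. For one participant, let $G(\Lambda)$ be the tuple with entries
$$
G_j(\Lambda)=\sum_tD_t^2f_tf_t^\top\big\{(\tilde R_t-m_t^\Lambda)^2-(\tilde R_t-m_t^j)^2\big\}.
$$
Let $B_1$ and $B_2$ be positive constants with
$$
\sup_{\Lambda\in\mathcal L}\mathbb E\|G(\Lambda)\|^2\le B_1^2,\qquad 2\,\mathbb E\sum_tD_t^2|f_t|^3\max_{j,l}|m_t^j-m_t^l|\le B_2 .
$$
Given $N_0$ pilot participants, start at any $\Lambda^1\in\mathcal L$ and set
$$
\Lambda^{i+1}=\operatorname{Proj}_{\mathcal L}\Big(\Lambda^i+\frac{G^i(\Lambda^i)}{B_1\sqrt{N_0}}\Big),\qquad \bar m=\frac1{N_0}\sum_{i=1}^{N_0}m^{\Lambda^i},
$$
where $G^i$ is computed from participant $i$.

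**Theorem 4.6.** *Suppose Assumption 4.5 holds.*

1. *If $\mathbb P(c^\top f_t=0)=0$ for every $t$ and every $c\ne0$, there is a $\Lambda\in\mathcal L$ with $\Sigma(m^\Lambda)\preceq\Sigma(m^j)$ for all $j$.*
2. *If $B_1$ and $B_2$ are finite, then, without that condition on $f_t$,*
$$
\mathbb E\Big[\max_j\ \operatorname{eig}_{\max}\{\Sigma(\bar m)-\Sigma(m^j)\}\Big]_+\le\frac{3B_1}{\sqrt{N_0}}+B_2|\tilde\beta-\beta|.
$$
*Here $\Sigma(\bar m)$ is computed with the pilot sample held fixed, and the expectation is over that sample.*

Apply part 1 to $m^{\rm U}$ and $m^{\rm A2}$. Every trial in $\mathcal G$ then has a harmless adjustment of the form (3) that is at least as precise as A2-WCLS at every moderator value. It uses at most $(k+1)(k+2)$ extra parameters.

Some condition on delayed effects is needed. Take $T=2$, $p_t=\tilde p_t=1/2$, and let $f_t$ be the $t$-th coordinate vector. Let $Y_2=Z_1$ and $Y_3=-4D_1D_2Z_1$, with $Z_1$ standard normal. The coordinates of $\psi(m)$ sum to $-D_1m_1-D_2m_2$, so only $m=0$ satisfies $\Sigma(m)\preceq\Sigma(0)$. Yet the adjustment $(Z_1,0)$ removes all variance at the first time point.

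## 5 Properties

**Size of the loss.** Table 2 evaluates Theorem 4.1(2). The values are exact up to rounding and already apply with one moderator.

**Table 2.** Worst-case price of polynomial interactions.

| Degree | $r=1/4$ | $r=1/2$ | $r=3/4$ | $r\to1$ |
|---|---|---|---|---|
| 1 | 1.20 | 1.50 | 2.00 | 3.00 |
| 3 | 1.15 | 1.36 | 1.67 | 2.14 |
| 5 | 1.13 | 1.30 | 1.52 | 1.84 |
| 9 | 1.10 | 1.23 | 1.38 | 1.59 |

**Estimators covered.** The lower bound allows splines, Fourier terms, time-specific coefficients, and bases chosen with knowledge of the covariate law. Its constant does not depend on $T$, $d$ or $p$.

**Estimators not covered.** It does not apply to bases selected using outcomes or to coordinate-wise augmentation. Nor does it apply to estimators that reweight the estimating equation by a conditional variance, such as that of Cheng, Bell and Qian (2026).

**Relation to the efficiency theorem of SWD.** Their Theorem 4.3 compares A2-WCLS with WCLS using the same controls. In our least favorable trials those two estimators have the same limiting adjustment. Both do harm relative to the unadjusted estimator, so that theorem is not contradicted.

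## 6 Discussion

For a marginal effect, one set of interactions makes adjustment harmless at no first-order cost. With Gaussian moderators, no fixed polynomial degree does so. The excess price decreases only as the inverse square root of the degree, and with many moderators no other fixed basis improves on the odd-degree polynomial models at comparable size. The nonlinear adjustment (3) avoids the loss.

Several questions remain. For dimensions between the orders $k^{2n-2}$ and $k^{2n-1}$, Theorem 4.1 only places the minimax price between two consecutive constants. The exact constant relies on Gaussian moderators, and its analogue for time in study as the moderator is unknown. We have also not treated lagged outcomes, or compared (3) with coordinate-wise augmentation in finite samples.

## Appendix A. Proof of Lemma 3.1

Let $e^1,\dots,e^K$ be a basis of $\mathcal M$, and write $\hat m-m=\sum_j\hat\zeta_je^j$ with $\hat\zeta_j=o_p(1)$. Put $\hat Q=\mathbb P_N\sum_tD_t(A_t-\tilde p_t)f_tf_t^\top$, which converges in probability to $Q$. Equation (2) gives
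$$
\hat Q\sqrt N(\hat\beta-\beta)=\sqrt N\,\mathbb P_N\psi(m)-\sum_j\hat\zeta_j\sqrt N\,\mathbb P_N\sum_tD_tf_te_t^j .
$$
Every quantity averaged on the right has mean zero and finite variance. The second term is therefore $o_p(1)$, and part 1 follows from the central limit theorem.

For part 2, checking $A_t=0$ and $A_t=1$ shows that
$$
D_t(A_t-\tilde p_t)=\omega_t+(1-\tilde p_t-p_t)D_t .
$$
Substitute this into the $\hat\beta_1$ term of the normal equation for $\beta_0$. The contribution of $\omega_t$ vanishes by (1). What remains is (2) with the stated $\hat m$. ∎

## Appendix B. Proof of Lemma 4.3

Norms and inner products are those of $L^2(\mathcal N(0,I_k))$. Write $\theta=\sum_{j\ge0}\theta_j$, where $\theta_j$ is the Hermite component of total degree $j$. Put $\nu_j=\|\theta_j\|^2$, so that $\nu_0=(\mathbb E\theta)^2$. Let
$$
\lambda=\lambda_n,\qquad e=\nu_0-\lambda\|\theta\|^2 .
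$$
If $e\le0$, then $\operatorname{Var}\theta\ge(1-\lambda)\|\theta\|^2$ and $b=0$ works. Assume $e>0$.

For a unit vector $u$, put $x=u^\top S$, $a=\partial_u$ and $a^*=x-\partial_u$. On polynomials these operators are adjoint, and they lower and raise the Hermite degree by one. For $h$ of Hermite degree $j$,
$$
\|a^*h\|^2=\|ah\|^2+\|h\|^2,\qquad \|ah\|^2\le j\|h\|^2 .
$$
These standard facts follow by rotating $u$ to a coordinate vector and using the product Hermite basis. Testing against polynomials gives $(x\theta)_j=a^*\theta_{j-1}+a\theta_{j+1}$. Terms with a negative index are zero. We will also use
$$
\lambda_{i-1}-\lambda_i=\frac{\lambda_i}{2i}=\frac{\lambda_{i-1}}{2i+1}. \tag{B.1}
$$

Define the taper by
$$
c_{2i}=c_{2i+1}=\tfrac12(\lambda_i-\lambda)_+,\qquad \gamma_j=\sum_{l\ge j}c_l,\qquad Mh=\sum_j\gamma_jh_j .
$$
Then $0\preceq M\preceq\gamma_0I$, and $M\theta$ has degree at most $2n-1$. We will take $b$ to be a multiple of $M\theta$.

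### B.1 A Commutator Inequality

Let $\Delta\theta=xM\theta-M(x\theta)$. Its components are
$$
(\Delta\theta)_j=c_{j-1}a^*\theta_{j-1}-c_ja\theta_{j+1}.
$$
By adjointness, $\langle\theta,\Delta\theta\rangle=0$. Expanding also gives
$$
2\langle x\theta,\Delta\theta\rangle=\sum_j2\big\{c_j\|a^*\theta_j\|^2-c_{j-1}\|a\theta_j\|^2\big\}+\sum_{i=1}^n(\lambda_{i-1}-\lambda_i)\langle a^*\theta_{2i-1},a\theta_{2i+1}\rangle .
$$
The terms of the first sum are as follows.

- For $j=0$, the term is $(1-\lambda)\nu_0$.
- For $j=2i$ with $1\le i\le n$, it is $(\lambda_i-\lambda)\nu_j-(\lambda_{i-1}-\lambda_i)\|a\theta_j\|^2$. By (B.1), this is at least $-\lambda\nu_j$.
- For $j=2i+1$ with $0\le i\le n$, it is $(\lambda_i-\lambda)\nu_j$.
- For $j>2n+1$, it is zero.

By (B.1), the $i$-th term of the second sum has absolute value at most
$$
(\lambda_{i-1}-\lambda_i)\sqrt{2i(2i+1)\nu_{2i-1}\nu_{2i+1}}=\sqrt{\lambda_{i-1}\nu_{2i-1}\,\lambda_i\nu_{2i+1}}\le\tfrac12(\lambda_{i-1}\nu_{2i-1}+\lambda_i\nu_{2i+1}).
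$$
The second sum is thus at least $-\sum_{i=0}^n\lambda_i\nu_{2i+1}$. Adding the bounds gives $2\langle x\theta,\Delta\theta\rangle\ge e$.

Now let $w=w_0+x$ with $w_0\in\mathbb R$, and put $U=\langle w\theta,M(w\theta)\rangle\ge0$. Since $wM\theta=M(w\theta)+\Delta\theta$ and $\langle\theta,\Delta\theta\rangle=0$,
$$
2\langle w\theta,wM\theta\rangle\ge2U+e. \tag{B.2}
$$

### B.2 The Size of the Commutator

Put $\kappa_j=(j+1)c_j^2$. For every $u$,
$$
\|\Delta\theta\|^2\le\Gamma:=2\sum_j(\kappa_j+\kappa_{j-1})\nu_j .
$$
We claim that
$$
\tfrac12\Gamma+\tfrac34\gamma_0e\le(1-\lambda)\langle\theta,M\theta\rangle. \tag{B.3}
$$
Comparing the coefficients of each $\nu_j$, it suffices to prove
$$
\kappa_0\le\tfrac14(1-\lambda)\gamma_0,\qquad \kappa_j+\kappa_{j-1}\le(1-\lambda)\gamma_j+\tfrac34\lambda\gamma_0\quad(j\ge1).
$$
The first inequality holds because $\kappa_0=(1-\lambda)^2/4$ and $\gamma_0\ge c_0+c_1=1-\lambda$. For the second we use three bounds.

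*(a) $\kappa_j\le(1-\lambda)^2/2$.* Let $i=\lfloor j/2\rfloor$. Then $2c_j\le\lambda_i(1-\lambda)$ and $j+1\le2(i+1)$. The sequence $(i+1)\lambda_i^2$ starts at $1$ and has successive ratios $4i(i+1)/(2i+1)^2<1$, which gives the bound.

*(b) $\kappa_j\le\gamma_j$.* We have $\kappa_l-\kappa_{l+1}\le2(l+1)(c_l-c_{l+1})c_l$. The factor $2(l+1)(c_l-c_{l+1})$ equals $\lambda_i$ when $l=2i-1$ with $1\le i\le n$, and is zero otherwise. Hence $\kappa_l-\kappa_{l+1}\le c_l$. Sum over $l\ge j$.

*(c) $4\lambda\gamma_0\ge(1-\lambda)(3-\lambda)$.* Summing the identity $\lambda_i=(2i+3)\lambda_{i+1}-(2i+1)\lambda_i$ over $i<n$ gives $\gamma_0=(n+1)\lambda-1$. The sequence $(4i+3)\lambda_i^2$ starts at $3$ and has successive ratios $(16i^3+12i^2)/(16i^3+12i^2-1)>1$. Thus $4\lambda\gamma_0=(4n+4)\lambda^2-4\lambda\ge3+\lambda^2-4\lambda$.

Write $\kappa_j=(1-\lambda)\kappa_j+\lambda\kappa_j$. By (a) and (b),
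$$
\kappa_j+\kappa_{j-1}\le(1-\lambda)\gamma_j+\tfrac12(1+\lambda)(1-\lambda)^2 .
$$
By (c), the last term is at most $\frac34\lambda\gamma_0$ provided $8(1-\lambda^2)\le3(3-\lambda)$. This is the inequality $8\lambda^2-3\lambda+1\ge0$, which always holds. So (B.3) is proved.

### B.3 The Polynomial

Set
$$
y=\frac{\Gamma}{\gamma_0e},\qquad \xi=\min\Big\{1,\frac1{y+1/2}\Big\},\qquad b=\frac{\xi}{\gamma_0}M\theta .
$$
This choice does not depend on $w$. The triangle inequality, the Cauchy–Schwarz inequality and (B.2) give
$$
\|wM\theta\|^2\le\big(\sqrt{\gamma_0U}+\sqrt\Gamma\big)^2\le\Big(\frac{\gamma_0}2+\frac\Gamma e\Big)(2U+e)\le\frac{2\gamma_0}{\xi}\langle w\theta,wM\theta\rangle .
$$
Hence $\|wb\|^2\le2\langle w\theta,wb\rangle$, which is the first assertion for $w=w_0+x$. Scaling and continuity extend it to all affine $w$.

Next, $\|M\theta\|^2\le\gamma_0\langle\theta,M\theta\rangle$, so
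$$
\|\theta\|^2-\|\theta-b\|^2\ge\xi(2-\xi)\,\langle\theta,M\theta\rangle/\gamma_0 .
$$
If $y\le1/2$, then $\xi=1$ and the right side is at least $\nu_0\ge e/(1-\lambda)$. If $y>1/2$, then by (B.3) it is at least
$$
\frac{2y}{(y+1/2)^2}\Big(\frac y2+\frac34\Big)\frac e{1-\lambda}=\frac{y^2+3y/2}{y^2+y+1/4}\cdot\frac e{1-\lambda}\ge\frac e{1-\lambda}.
$$
In both cases, $\|\theta-b\|^2\le\|\theta\|^2-e/(1-\lambda)=\operatorname{Var}\theta/(1-\lambda)$. ∎

## Appendix C. Proofs of Theorem 4.1 and Corollary 4.2

### C.1 A Variance Formula

Drop the time index, and write $D=A-p$, $\omega=p(1-p)$ and $v_s(m)=T\omega V_s(m)$. Put
$$
w_s(S)=f(s)^\top(\mathbb Eff^\top)^{-1}f(S),\qquad \theta(S)=\mathbb E[D^2RZ\mid S]/\omega .
$$
For Gaussian $S$, $w_s=1+s^\top S$. Bessel's inequality gives $\mathbb E(1+|S|^2)|\theta|^2<\infty$.

If $m$ is the same function of $(S_t,Z_t)$ at every time, independence gives $v_s(m)=\mathbb E[D^2w_s^2(R-m)^2]/\omega$. The adjustment $m^{\rm U}$ depends only on $S$, while $\mathbb E[Z\mid S]=0$ and $\mathbb E[ZZ^\top\mid S]=I$. Expanding the square yields
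$$
v_s\big(m^{\rm U}+b(S)^\top Z\big)=v_s(m^{\rm U})+\mathbb E\big[w_s^2\{|\theta-b|^2-|\theta|^2\}\big]. \tag{4}
$$

In A2-WCLS, $\hat\Theta\to0$, and the regressor blocks $f$, $Z$, $Df$ and $DZ$ are mutually orthogonal. The coefficient of $f$ therefore has the same limit as in the unadjusted fit. The coefficients of $Z$ and $DZ$ converge to $\mathbb E[YZ]$ and $\mathbb E[DYZ]/\omega$. Since $D^2=\omega+(1-2p)D$ and $\mathbb E[D^2RZ]=\mathbb E[D^2YZ]$, Lemma 3.1(2) gives
$$
m^{\rm A2}=m^{\rm U}+(\mathbb E\theta)^\top Z. \tag{5}
$$
Neither (4) nor (5) uses normality of $S$.

### C.2 The Upper Bound

Apply Lemma 4.3 to each coordinate of $\theta$, obtaining a vector $b$ of polynomials. By (4), the adjustment $m=m^{\rm U}+b^\top Z\in\mathcal P_n$ is harmless.

Put $X=\mathbb E|\theta-b|^2$, $X_0=\mathbb E|\theta|^2$ and $v=v_0(m^{\rm U})$. The lemma gives $X\le X_0$ and $\mathbb E|\theta-\mathbb E\theta|^2\ge(1-\lambda_n)X$. Assumption 3.2, applied to $m^{\rm U}+\theta^\top Z$, gives $X_0\le rv$. By (4) and (5),
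$$
\frac{V_0(m^{\rm A2})}{V_0(m)}\ge1-\lambda_n\frac{X}{v-X_0+X}\ge1-\lambda_n\frac{X_0}{v}\ge1-r\lambda_n .
$$
Thus $\rho(\mathcal P_n,P)\le1/(1-r\lambda_n)$ for every $P\in\mathcal G$.

### C.3 The Least Favorable Trials

Let $\mathrm{He}_j$ be the monic Hermite polynomials for the standard normal law, and put $\phi_n(x)=\mathrm{He}_{2n+1}(x)/x$. The three-term recurrence gives $\phi_n=\mathrm{He}_{2n}-2n\phi_{n-1}$, so $\mathbb E\phi_n=(-1)^n(2n)!!$. Also $\phi_n(0)=\mathrm{He}_{2n+1}'(0)=(-1)^n(2n+1)!!$.

The product $\phi_n\{\phi_n-\phi_n(0)\}$ is $\mathrm{He}_{2n+1}$ times a polynomial of lower degree, so it has mean zero. Hence $\mathbb E\phi_n^2=\phi_n(0)\,\mathbb E\phi_n=(2n+1)!$. The even polynomial $\varphi=\phi_n/\sqrt{(2n+1)!}$ therefore satisfies
$$
\mathbb E\varphi^2=1,\qquad \mathbb E\,x^2\varphi^2=1,\qquad(\mathbb E\varphi)^2=\lambda_n .
$$
Moreover, $\chi(x)=x^2\varphi(x)$ is a linear combination of $\mathrm{He}_{2n}$ and $\mathrm{He}_{2n+2}$.

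For a unit vector $u\in\mathbb R^k$, let $P_u$ be the trial
$$
Y_{t+1}=(A_t-p)f(S_t)^\top\beta+\varphi(u^\top S_t)Z_{t,1}+\sigma\epsilon_t,\qquad\sigma^2=\frac{1-r}r,
$$
with any fixed $\beta$ and independent standard normal errors. Here $m^{\rm U}=0$. The summands of $\psi(m)$ are martingale differences, so every adjustment satisfies
$$
v_s(m)=\frac1T\sum_t\mathbb E\Big[w_s(S_t)^2\{\varphi(u^\top S_t)Z_{t,1}-m_t\}^2\Big]+\sigma^2(1+|s|^2). \tag{6}
$$
In particular, $v_0(0)=1/r$ and $v_0(m)\ge\sigma^2$, so $P_u\in\mathcal G$. Further,
$$
v_{zu}(0)=(1+z^2)/r\quad(z\in\mathbb R),\qquad v_0(m^{\rm A2})=1/r-\lambda_n .
$$

### C.4 The Lower Bound

Below, $C$ denotes constants that depend only on $n$ and $r$.

*Reduction to slope functions.* To each $m\in\mathcal M$ associate
$$
b(s')=\frac1T\sum_t\mathbb E[m_tZ_{t,1}\mid S_t=s'].
$$
Because $\mathcal M$ is outcome-free, this linear map does not depend on $u$. Its image $\mathcal B$ is a subspace of $L^2(\mathcal N(0,I_k))$ of dimension at most $K$. Write $x=u^\top S$. The conditional Cauchy–Schwarz inequality and Jensen's inequality, applied to (6), give
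$$
v_s(m)-v_s(0)\ge\mathbb E\big[w_s^2\{b^2-2\varphi(x)b\}\big]. \tag{7}
$$

*Choice of direction.* Put $\chi_u=\chi(u^\top S)$, and let $\Pi$ be the orthogonal projection onto $\mathcal B$. Hermite polynomials satisfy
$$
\mathbb E[\mathrm{He}_i(u^\top S)\,\mathrm{He}_j(u'^\top S)]=\mathbf 1\{i=j\}\,j!\,(u^\top u')^j .
$$
Therefore $|\langle\chi_u,\chi_{u'}\rangle|\le C(u^\top u')^{2n}$. For independent uniform unit vectors, $\mathbb E(u^\top u')^{4n}\le(4n-1)!!/k^{2n}$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt inner product now gives
$$
\mathbb E_u\|\Pi\chi_u\|^2=\operatorname{tr}\big(\Pi\,\mathbb E_u[\chi_u\otimes\chi_u]\big)\le\sqrt K\,\big(\mathbb E_{u,u'}\langle\chi_u,\chi_{u'}\rangle^2\big)^{1/2}\le C\sqrt{K/k^{2n}} .
$$
Fix $u$ such that $\eta:=\|\Pi\chi_u\|\le C(K/k^{2n})^{1/4}$.

*Consequences of harmlessness.* Let $m\in\mathcal M$ be $\delta$-harmless under $P_u$. At $s=0$, (7) gives $\|b\|^2-2\|b\|\le\delta/r$, so $\|b\|\le C$. Averaging (7) over $s=\pm zu$ gives
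$$
\mathbb E\big[(1+z^2x^2)(b^2-2\varphi b)\big]\le\delta(1+z^2)/r .
$$
Divide by $z^2$ and let $z\to\infty$. Then
$$
\|xb\|^2\le2\langle\chi_u,b\rangle+\delta/r\le C(\eta+\delta).
$$

*The remaining gain.* For every $h>0$, completing the square gives the pointwise bound
$$
2\varphi b-b^2\le\frac{\varphi^2}{1+x^2/h^2}+\frac{x^2b^2}{h^2}.
$$
The product of $\varphi^2$ and the normal density is bounded, so the first term has mean at most $Ch$. Taking the infimum over $h$ yields $\mathbb E(2\varphi b-b^2)\le C(\eta+\delta)^{1/3}$. By (7),
$$
\frac{V_0(m)}{V_0(m^{\rm A2})}\ge\frac{1/r-C(\eta+\delta)^{1/3}}{1/r-\lambda_n}.
$$
This proves part 1.

For $\mathcal M=\mathcal P_n$, the space $\mathcal B$ consists of the polynomials of degree at most $2n-1$. Then $\eta=0$ for every $u$ and every $k$. Taking $\delta=0$ and using Section C.2 proves part 2. ∎

### C.5 Proof of Corollary 4.2

Part 1 follows from the two parts of Theorem 4.1. In part 2, the model $\mathcal P_n$ gives the upper bound. Since $1/(1-r\lambda_{n-1})>1+\varepsilon$, Theorem 4.1(1) with $n-1$ in place of $n$ bounds $K_\varepsilon(k)/k^{2n-2}$ away from zero.

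Finally, $n$ is the first index with $\lambda_n\le\varepsilon/\{r(1+\varepsilon)\}$. Wallis's formula gives $\lambda_n^2\sim\pi/(4n)$, and hence $2n\sim\pi r^2/(2\varepsilon^2)$. ∎

## Appendix D. Proof of Proposition 4.4

Here $w_{\bar s}=1$. If $\mathcal B$ contains every function, take $b=\theta$ in (4). The resulting adjustment is harmless and, by (5), at least as precise as A2-WCLS. For any $\mathcal B$, the choice $m=m^{\rm U}$ shows that the price is at most $1/(1-r)$.

If $\mathcal B$ is a proper subspace, it omits the indicator of some point $s_0$. A member of $\mathcal B$ that vanishes off $s_0$ must then vanish everywhere. Give $s_0$ probability $1-\zeta$, spread the remaining mass evenly, and let
$$
Y=\mathbf 1\{S=s_0\}Z+\sigma\epsilon,\qquad\sigma^2=(1-r)/r,
$$
with an independent standard normal error. This trial belongs to the class, and $m^{\rm U}=0$.

Let $m=h(S)+b(S)Z$ be harmless. Evaluate $\Sigma(m)\preceq\Sigma(0)$ at the vector $(-s_0,1)^\top$ to obtain
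$$
\mathbb E\big[(S-s_0)^2(h^2+b^2)\big]\le0 .
$$
Thus $b=0$ and $v_{\bar s}(m)\ge1-\zeta+\sigma^2$. On the other hand, $v_{\bar s}(m^{\rm A2})=\zeta(1-\zeta)+\sigma^2$. The ratio of these two quantities tends to $1/(1-r)$ as $\zeta\to0$. ∎

## Appendix E. Proof of Theorem 4.6

In $\mathbb E[D_t\psi(0)\mid H_t]$, the summands from earlier times vanish because they are determined by $H_t$. Those from later times vanish by Assumption 4.5. Hence
$$
\mathbb E[D_t\psi(0)\mid H_t]=f_t\,\mathbb E[D_t^2R_t\mid H_t].
$$
The terms $D_tf_tm_t$ are martingale differences. Expanding $\psi(m)=\psi(0)-\sum_tD_tf_tm_t$ therefore gives, for any two adjustments,
$$
\Sigma(m)-\Sigma(m')=\mathbb E\sum_tD_t^2f_tf_t^\top\big\{(R_t-m_t)^2-(R_t-m_t')^2\big\}. \tag{8}
$$
By (3) and Jensen's inequality, every real $y$ satisfies
$$
\sum_j(f_t^\top\Lambda_jf_t)\big\{(y-m_t^\Lambda)^2-(y-m_t^j)^2\big\}\le0 . \tag{9}
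$$
Put $F_j(\Lambda)=\Sigma(m^\Lambda)-\Sigma(m^j)$. Then $\langle\Lambda,F(\Lambda)\rangle\le0$ by (8) and (9). Likewise, $\langle\Lambda,G(\Lambda)\rangle\le0$ for every realization of the data. For any tuple $F$ of symmetric matrices,
$$
\max_{\Lambda\in\mathcal L}\langle\Lambda,F\rangle=\max_j\operatorname{eig}_{\max}(F_j).
$$

### E.1 Part 1

For each $\Lambda\in\mathcal L$, the denominator in (3) is almost surely positive, and $|m_t^\Lambda|\le\max_j|m_t^j|$. By dominated convergence, $F$ is continuous on the compact convex set $\mathcal L$.

Brouwer's theorem gives a fixed point $\Lambda^*$ of the map $\Lambda\mapsto\operatorname{Proj}_{\mathcal L}\{\Lambda+F(\Lambda)\}$. The characterization of a projection then yields
$$
\langle\Lambda,F(\Lambda^*)\rangle\le\langle\Lambda^*,F(\Lambda^*)\rangle\le0\qquad\text{for all }\Lambda\in\mathcal L .
$$
Hence $F_j(\Lambda^*)\preceq0$ for every $j$.

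### E.2 Part 2

We use the projected gradient argument of Zinkevich (2003). Write $G^i=G^i(\Lambda^i)$ and $h=1/(B_1\sqrt{N_0})$. For $\Lambda\in\mathcal L$,
$$
\|\Lambda^{i+1}-\Lambda\|^2\le\|\Lambda^i-\Lambda\|^2+2h\langle\Lambda^i-\Lambda,G^i\rangle+h^2\|G^i\|^2 .
$$
The squared diameter of $\mathcal L$ is at most $2$, and $\langle\Lambda^i,G^i\rangle\le0$. Summing over $i$ gives
$$
\max_{\Lambda\in\mathcal L}\Big\langle\Lambda,\frac1{N_0}\sum_iG^i\Big\rangle\le\frac1{hN_0}+\frac h{2N_0}\sum_i\|G^i\|^2 .
$$
The right side is nonnegative and has mean at most $3B_1/(2\sqrt{N_0})$.

Let $\bar G^i$ be the conditional mean of $G^i$ given the earlier participants. By orthogonality of martingale differences,
$$
\mathbb E\Big\|\frac1{N_0}\sum_i(G^i-\bar G^i)\Big\|\le\frac{B_1}{\sqrt{N_0}} .
$$
Since $|\tilde R_t-R_t|\le|f_t||\tilde\beta-\beta|$, formula (8) shows that each $\bar G_j^i-F_j(\Lambda^i)$ has operator norm at most $B_2|\tilde\beta-\beta|$.

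Finally, $\psi$ is affine in $m$, so $\Sigma(\bar m)-\Sigma(m^j)\preceq N_0^{-1}\sum_iF_j(\Lambda^i)$. Adding the three bounds proves the claim. ∎
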